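# LOCAL UNIQUENESS WITHOUT SECOND ORDER CONDITIONS: A FINITENESS THEOREM FOR ANALYTIC DIRICHLET CONTROL PROBLEMS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet boundary control of a monotone semilinear elliptic equation in a simply connected plane domain, with a tracking functional, a Tikhonov term and constant bounds on the control. The boundary and the nonlinearity are analytic, and so is the target near the boundary. We prove that the cost takes only finitely many values on the set of stationary points. Consequently, there are finitely many strict local solutions, each of them is the only stationary point in an $L^2$-ball, and the set of global solutions has finitely many connected components. No second order condition, strict complementarity or transversality of the switching points is assumed. The proof shows that a new active or inactive arc contributes a logarithmic term of fixed sign to the cost, which no analytic term can compensate.

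**AMS subject classifications.** 49K20, 49K40, 35J61, 32B20

**Key words.** Dirichlet control, semilinear elliptic equation, control constraints, local uniqueness, critical values, analytic data

## 1. Introduction

The numerical analysis of a nonconvex control problem usually starts from a local solution that is separated from all other stationary points. Strict local optimality does not provide this separation. Casas and Tröltzsch [5] point out that other local solutions may accumulate at a strict one, and they exclude this, even in an $L^2$-neighborhood, under a sufficient second order condition. That condition involves the unknown solution and is hard to verify; see [8] for recent progress. The question is a real one, since even global solutions of tracking problems need not be unique [6, 14].

In this paper we ask whether local uniqueness can be deduced from the data alone. In finite dimension it can. An analytic function is locally constant on its critical set, by the gradient inequality of Łojasiewicz [12]. Hence each of its strict local minima is an isolated critical point. Simon [16] extended the inequality to elliptic variational problems. Pointwise bounds are not covered by this theory, and Colombo, Spolaor and Velichkov [7] had to use the particular structure of certain obstacle problems to obtain constrained versions. In fact, analyticity of the functional is not enough.

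**Example 1.1.** *Let $g(\xi)=\varepsilon e^{-1/\xi^2}(2+\sin\xi^{-4})$, $g(0)=0$, and $\varrho(t)=1-g'''(\max\{|t|-\frac12,0\})$. For small $\varepsilon>0$, the function $\varrho$ is smooth and positive on $[-\frac32,\frac32]$. Consider*

$$(\mathrm{Ex})\qquad \min_{|u|\le 1/2}\ J(u)=\frac12\int_{-3/2}^{3/2}(u(t)-t)^2\varrho\,dt-\frac12\Big(\int_{-3/2}^{3/2}u\varrho\,dt\Big)^2 .$$

*The value $J(u)$ is the minimum over $\xi\in\mathbb R$ of $\frac12\int(u-t)^2\varrho-\xi\int u\varrho+\frac12\xi^2$. If we minimize over $u$ first, we obtain the projection $u_\xi$ of $t+\xi$ onto $[-\frac12,\frac12]$. The minimal value $\phi(\xi)$ is even, and for $0\le\xi\le1$*

$$\phi''(\xi)=1-\int_{-1/2-\xi}^{1/2-\xi}\varrho\,dt=g''(\xi).$$

*Thus every strict local minimum $\xi\in(-1,1)$ of $g$ gives a strict local solution $u_\xi$. Although $J$ is quadratic, infinitely many strict local solutions, with different costs, accumulate at the strict local solution $u_0$.*

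One must therefore use analyticity with respect to the space variable. The difficulty then lies at the points where the switching function meets a bound tangentially. Near such a point, new arcs of the active or inactive set can appear, on several scales at once, and the cost does not depend analytically on their lengths.

We resolve this difficulty for the Dirichlet control problem of [4] and [5, §4] in a simply connected plane domain. We assume that the boundary and the nonlinearity are analytic, and that the target is bounded and analytic near the boundary. We prove that *the cost has only finitely many critical values* (Theorem 3.1). It follows that there are finitely many strict local solutions, and that the local uniqueness statement of [5] holds at each of them (Corollary 7.1). Nothing is assumed about the solutions. To our knowledge, no such result was known for a nonconvex control problem with a partial differential equation and pointwise bounds. We do not obtain a growth rate for the cost, and our proof does not cover higher dimensions or other types of control.

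The idea is the following. Up to a smoother operator, the second derivative of the tracking term has the kernel $-\frac1{2\pi}\log|x-x'|$. The nonlinearity does not affect this kernel, because the adjoint state vanishes on the boundary. A new arc of length $\delta$, on which the control is modified by a mass $m$, therefore contributes a positive multiple of $m^2\log(1/\delta)$ to the cost. Its interaction with a neighboring switching point has the same sign, if that point is chosen properly. All larger terms are analytic functions of finitely many parameters. We show that such a sum cannot be stationary, so that no new arcs occur.

Several tools are classical. A nonvanishing logarithmic coefficient is known to yield finiteness for limit cycles near a separatrix loop [15]. Our local analysis uses the complex representation of Vekua [18], the reflection method and the expansions of Lewy [10, 11], and an induction in the manner of Hartman and Wintner [9]. For ordinary differential equations, bounds on the number of switchings go back to Sussmann [17].

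The paper is organized as follows. In §2 we prove an abstract result on logarithmic terms. In §3 we formulate the control problem and the main theorem. The behavior near a point of contact with a bound is studied in §4. In §5 we compare stationary points with the solutions of an analytic reference problem. The main theorem is proved in §6, and its consequences in §7.

## 2. An abstract result on logarithmic terms

Let $\zeta_n\to\bar\zeta$ in $\mathbb R^d$, and let $\mathcal F$ be a finite family of real analytic functions near $\bar\zeta$. An *$\mathcal F$-variation* is a sequence of holomorphic curves $\zeta_n(\tau)$, $|\tau|<1$, real for real $\tau$, such that $\zeta_n(0)=\zeta_n$ and

$$\sup_\tau|\zeta_n(\tau)-\bar\zeta|\to0,\qquad \sup_\tau|g(\zeta_n(\tau))|\le C|g(\zeta_n)|\quad\forall g\in\mathcal F. \tag{2.1}$$

A dot denotes the derivative along these curves at $\tau=0$. By Cauchy's estimate, $\dot\zeta_n\to0$ and $|\dot g|\le C|g(\zeta_n)|$ for $g\in\mathcal F$. Throughout the paper, constants are independent of $n$, and $a\asymp b$ means $a/C\le b\le Ca$.

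**Theorem 2.1.** *Let $R_0,A_1,\dots,A_N$ be real analytic near $\bar\zeta$. Suppose that there are numbers $L_{l,n}\to\infty$ and $T_n>0$ such that, for every $l$,*

$$|A_l(\zeta_n)|\le Ce^{-L_{l,n}},\qquad -o(T_n)\le L_{l,n}A_l(\zeta_n)\le CT_n,\qquad \sum_{j}L_{j,n}A_j(\zeta_n)\ge T_n/C. \tag{2.2}$$

*Then, for every finite family $\mathcal F$, there exist a subsequence, an $\mathcal F$-variation and $\delta>0$ such that*

$$\Big|\dot R_0+\sum_lL_{l,n}\dot A_l\Big|\ge\delta T_n .$$

*Proof.* We may assume that $R_0(\bar\zeta)=0$ and that $\mathcal F$ contains $R_0$ and all $A_l$. We use resolution of singularities [1, §4]. It provides a proper analytic map $\pi$ from a manifold onto a neighborhood of $\bar\zeta$ such that, in suitable local coordinates, every $g\circ\pi$ with $g\in\mathcal F$ is zero or a monomial times a nonvanishing function.

Lift $\zeta_n$ and take a convergent subsequence. Restrict $\pi$ to a coordinate subspace if some coordinates vanish along a subsequence, and change signs. We obtain $\zeta_n=\pi(z_n)$, where $z_n\to0$ has positive coordinates. Multiplying the $i$-th coordinate of $z_n$ by $e^\tau$ defines an $\mathcal F$-variation for each $i$. Suppose that the expression in the theorem is $o(T_n)$ for all of them.

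We may assume that $L_{l,n}A_l(\zeta_n)/T_n\to\vartheta_l\ge0$, and not all $\vartheta_l$ vanish. The terms with $\vartheta_l=0$ contribute $o(T_n)$, so we discard them. For the others, let $b_l$ be the exponent of the monomial of $A_l\circ\pi$. It is nonzero because $A_l(\bar\zeta)=0$. Put $b=\sum\vartheta_lb_l\neq0$. Along the $i$-th variation we have $\dot A_l=(b_{l,i}+o(1))A_l$, hence $\dot R_0/T_n\to-b_i$.

Therefore $R_0\circ\pi$ is not zero. Let $a\ne0$ be its exponent. From $\dot R_0=(a_i+o(1))R_0$ we infer that $R_0(\zeta_n)/T_n$ has a finite limit $-\vartheta$ and that $b=\vartheta a$. In particular, $\vartheta>0$, and

$$\prod_l\Big(\frac{T_n}{L_{l,n}}\Big)^{\vartheta_l}\asymp\prod_lA_l(\zeta_n)^{\vartheta_l}\asymp z_n^{\,b}\asymp|R_0(\zeta_n)|^\vartheta\asymp T_n^\vartheta .$$

So $\prod L_{l,n}^{\vartheta_l}$ is comparable to a fixed power of $T_n$. This product tends to infinity. However, $T_n\le CL_{l,n}e^{-L_{l,n}}$ gives $T_n\to0$ and $L_{l,n}\le C\log(1/T_n)$, a contradiction. ∎

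## 3. An elliptic Dirichlet control problem

We consider

$$(\mathrm P)\qquad\min_{u\in\mathcal K}\ J(u)=\frac1{2\Lambda}\int_\Omega(y_u-y_d)^2\,dx+\frac12\int_\Gamma u^2\,d\sigma,$$

where $\mathcal K=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\}$ and $y_u\in L^\infty(\Omega)$ is the very weak solution of

$$-\Delta y+f(y)=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma. \tag{3.1}$$

This is the functional of [5, §4] divided by $\Lambda$. The following hypotheses hold in the rest of the paper.

*Assumption (D1):* $\Omega\subset\mathbb R^2$ is bounded and simply connected, with analytic boundary $\Gamma$. Moreover, $\Lambda>0$ and $-\infty<\alpha<\beta<\infty$.

*Assumption (D2):* $f:\mathbb R\to\mathbb R$ is analytic and $f'\ge0$. The target $y_d\in L^\infty(\Omega)$ coincides near $\Gamma$ with a function that is analytic in a neighborhood of $\Gamma$ in $\mathbb R^2$.

For the state equation and the existence of a solution of (P) we refer to [4]. We have $J'(u)v=\int_\Gamma(u-w_u)v\,d\sigma$, with the *switching function* $w_u=W(u)=\partial_\nu\varphi_u$, where

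$$-\Delta\varphi_u+f'(y_u)\varphi_u=(y_u-y_d)/\Lambda\ \text{ in }\Omega,\qquad\varphi_u=0\ \text{ on }\Gamma. \tag{3.2}$$

A control $u\in\mathcal K$ is *stationary* if $J'(u)(v-u)\ge0$ for all $v\in\mathcal K$. Equivalently, $u=\mathbb P(w_u)$, where $\mathbb P$ is the pointwise projection onto $[\alpha,\beta]$. The values of $J$ at stationary points are the *critical values*.

**Theorem 3.1.** *Under (D1) and (D2), problem* (P) *has finitely many critical values. Moreover, there is a number $N$ such that, for every stationary point $u$, either $w_u\equiv\alpha$, or $w_u\equiv\beta$, or $w_u$ takes the values $\alpha$ and $\beta$ at no more than $N$ points.*

The proof will be completed in §6. We set $\gamma=3/4$ and $c=1/(2\pi\Lambda)$. Let $X$ be the positively oriented arc length parametrization of $\Gamma$. We identify $X(x)$ with $x$. We write $S$ for the harmonic extension from $\Gamma$ to $\Omega$, $d_\Gamma$ for the distance to $\Gamma$, and

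$$\mathcal Lv(x)=c\int_\Gamma\log|X(x)-X(x')|\,v(x')\,dx' .$$

By the implicit function theorem, the map $u\mapsto(y_u-Su,\varphi_u)\in W^{2,p}(\Omega)^2$, $2<p<\infty$, extends holomorphically to a complex $L^\infty$-neighborhood of any real control.

**Lemma 3.2.** *For $u$ in a bounded subset of $L^\infty(\Gamma)$ we have $W'(u)=\mathcal L+\mathcal R_u$, where*

$$\|\mathcal R_uv\|_{H^{3/2}}\le C\|v\|_{H^{-1/2}},\qquad\|\mathcal R_uv\|_{C^1}\le C\|v\|_\infty .$$

*Proof.* Let $p\in\{2,4\}$ and $z_0=Sv$. The derivatives of $y_u$ and $\varphi_u$ in the direction $v$ are $z_0+z_1$ and $\psi$, with $\|z_1\|_{W^{2,p}}+\|\psi\|_{W^{2,p}}\le C\|z_0\|_{L^p}$. Let $\psi_0\in H^1_0(\Omega)$ solve $-\Delta\psi_0=z_0/\Lambda$. Then

$$-\Delta(\psi-\psi_0)=z_1/\Lambda-f'(y_u)\psi-\varphi_uf''(y_u)(z_0+z_1).$$

We know that $d_\Gamma|\nabla y_u|\le C$, $|\nabla\varphi_u|\le C$, $|\varphi_u|\le Cd_\Gamma$ and $\|d_\Gamma\nabla z_0\|_{L^p}\le C\|z_0\|_{L^p}$. Together with Hardy's inequality for $\psi$, this bounds the right hand side in $W^{1,p}(\Omega)$ by $C\|z_0\|_{L^p}$. Hence $\|\psi-\psi_0\|_{W^{3,p}}\le C\|z_0\|_{L^p}$. Since $\|z_0\|_{L^2}\le C\|v\|_{H^{-1/2}}$ and $\|z_0\|_{L^4}\le C\|v\|_\infty$, the function $\partial_\nu(\psi-\psi_0)$ satisfies both estimates.

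Finally, $\partial_\nu\psi_0=-S^*Sv/\Lambda$. The operator $S^*S$ is pseudodifferential of order $-1$, with principal symbol $1/(2|\xi|)$; see [2]. This is also the principal symbol of $-\Lambda\mathcal L$. The difference has order $-2$, so it satisfies both estimates too. ∎

In particular,

$$\|w_u-w_v\|_{H^1}\le C\|u-v\|_2,\qquad\|w_u-w_v\|_{C^\gamma}\le C\|u-v\|_\infty\qquad\forall u,v\in\mathcal K. \tag{3.3}$$

As $w_u$ is smooth for constant $u$, the stationary points form a bounded subset of $H^1(\Gamma)\cap C^\gamma(\Gamma)$ and a compact subset of $C(\Gamma)$. The tracking term is weakly continuous on $\mathcal K\subset L^2(\Gamma)$.

## 4. The behavior near a point of contact

The map $X$ extends conformally to a strip around the real axis, and its upper half is mapped into $\Omega$. Put $D_r^\pm=\{z:|z|<r,\ \pm\operatorname{Im}z>0\}$. In the coordinate $z$ given by $X(x_0+z)$, the pair $\mathbf y=(y,\varphi)$ solves

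$$\partial_z\partial_{\bar z}\mathbf y=\mathbf f(x_0+z,x_0+\bar z,\mathbf y)\ \text{ in }D^+_{r_0},\qquad\mathbf y=(u,0)\ \text{ on }(-r_0,r_0). \tag{4.1}$$

Here $\mathbf f=(f_1,f_2)$ is the holomorphic function

$$\mathbf f(z,\zeta,y,\varphi)=\tfrac14X'(z)\overline{X'(\bar\zeta)}\,\Big(f(y),\ f'(y)\varphi-\frac{y-y_d(z,\zeta)}\Lambda\Big).$$

On the real axis we have $\partial_\nu\varphi=-2i\partial_z\varphi$. The property that determines the sign of the logarithmic terms is

$$\partial_yf_2(x_0,x_0,y,0)=-1/(4\Lambda). \tag{4.2}$$

We allow $x_0$ to be complex, close to a fixed real point, and $\mathbf y$ to be complex valued. We fix $b\in\{\alpha,\beta\}$ and $M>0$, and consider solutions with $\|y\|_{C^\gamma}+\|\varphi\|_{C^{1,\gamma}}\le M$. We set

$$\omega=\partial_\nu\varphi+g_0-b,$$

where $g_0$ is holomorphic and bounded by $M$ for $|z|<r_0$. All constants in this section are uniform in these data.

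**Lemma 4.1.** *There exist $\rho>0$ and $\delta>0$ such that, if $|u(0)-b|+|\omega(0)|<\delta$, then*

$$\omega(x)=H_\pm(x)+\int_0^xK_\pm(x,t)(u(t)-b)\,dt,\qquad|x|\le\rho, \tag{4.3}$$

*with the following properties.*

1. *$H_\pm$ is holomorphic in $D^\pm_\rho$, continuous on the closure, and $|H_\pm|\le C$.*
2. *$|K_\pm(x,t)\mp i\pi c|\le C|x|^\gamma$ and $|K_\pm(x,t)-K_\pm(x',t)|\le C|x-x'|^\gamma$.*
3. *There are functions $V_\pm$ as in 1 with $|V_\pm(z)-H_\pm(z)|\le C|z|\max_{[0,z]}|V_\pm|$. If $u-b=\omega$ on $[0,\rho]$ or on $[-\rho,0]$, then $\omega=V_\pm$ on that interval.*

*If $x_0$, $g_0$ and $\mathbf y$ depend holomorphically on parameters, then so do $H_\pm$ and $V_\pm$.*

*Proof.* We treat the upper sign. The lower one follows by exchanging $z$ and $\zeta$. We omit $x_0$ in the arguments of $\mathbf f$.

*Step 1. Complex extension.* Let $D_1^+\subset D'\subset D_2^+$ be a smooth convex domain, $D=\rho D'$, and $D^*$ its mirror image. We work with functions $Y(z,\zeta)$ that are holomorphic in $D\times D^*$ and Hölder continuous on the closure, with the norm $\|Y\|_\infty+\rho^\gamma[Y]_\gamma$.

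The harmonic extension of $\phi\in C^\gamma(\partial D)$ has the form $A(z)+B(\bar z)$. By Privalov's theorem [13], $\Pi\phi=A(z)+B(\zeta)$ defines an operator that is bounded uniformly in $\rho$ in the scaled norms. Consider

$$Y=\mathcal VY+\Pi\big[\mathbf y-(\mathcal VY)(z,\bar z)\big],\qquad\mathcal VY(z,\zeta)=\int_0^z\!\!\int_0^\zeta\mathbf f(z',\zeta',Y)\,d\zeta'dz' .$$

Near the constant $(b,0)$, both the size and the Lipschitz constant of $\mathcal V$ are $O(\rho^2)$. For small $\rho$ and $\delta$, the contraction principle gives a solution. The function $Y(z,\bar z)$ solves the differential equation in (4.1) and equals $\mathbf y$ on $\partial D$. The maximum principle bounds the supremum of the difference by $C\rho^2$ times itself. Thus $Y(z,\bar z)=\mathbf y(z)$.

*Step 2. Reflection.* For real $x$ and $t$ we have $Y(t,t)=(u(t),0)$. With $v=u-b$ this gives

$$Y(x,t)=(b+v(t),0)+Y(x,0)-Y(t,0)+\int_t^x\!\!\int_0^t\mathbf f(x',t',Y(x',t'))\,dt'dx', \tag{4.4}$$

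$$\omega(x)=g_0(x)-b-2i\Big(\partial_zY_2(x,0)+\int_0^xf_2(x,t,Y(x,t))\,dt\Big). \tag{4.5}$$

The functions $Y(z,0)$ and $\partial_zY_2(z,0)=\partial_z\varphi(z)-\int_0^{\bar z}f_2\,d\zeta$ are holomorphic in $D_\rho^+$ and Hölder continuous on the closure. We now regard them as given data.

Let $v$ be any small function, holomorphic in $D_\rho^+$ and continuous on the closure. Then (4.4) is a contraction for an unknown function $Y^v$ on $D_\rho^+\times D^+_\rho$. Inserting $Y^v$ in the integral in (4.5) gives a holomorphic function $\mathcal N[v]$. The construction makes sense on each ray separately, and

$$|\mathcal N[v_1](z)-\mathcal N[v_2](z)|\le C|z|\max_{[0,z]}|v_1-v_2| .$$

Put $H_+=\mathcal N[0]$, so that $|H_+|\le|\omega(0)|+C\rho^\gamma$. Let $V_+$ be the fixed point of $\mathcal N$. Then 1 and 3 hold. All these fixed points depend holomorphically on parameters.

*Step 3. The kernel.* For real $x$, and $t$ between $0$ and $x$, the difference $Z=Y-Y^0$ solves

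$$Z(x,t)=(u(t)-b)\mathbf e_1+\int_t^x\!\!\int_0^tBZ\,dt'dx',\qquad B=\int_0^1D_{\mathbf y}\mathbf f(\cdot,\cdot,Y^0+\sigma Z)\,d\sigma\in C^\gamma .$$

Hence $Z(x,t)=(u(t)-b)\mathbf e_1+\int_0^tQ(x,t,s)(u(s)-b)\,ds$, where $Q$ is the bounded solution of the Volterra equation

$$Q(x,t,s)=\int_t^x\Big(B(x',s)\mathbf e_1+\int_s^tB(x',t')Q(x',t',s)\,dt'\Big)dx' .$$

In particular, $Q$ is Lipschitz in $x$. By (4.5), formula (4.3) holds if $K_+(x,s)$ is the second component of

$$-2i\Big(B(x,s)\mathbf e_1+\int_s^xB(x,t)Q(x,t,s)\,dt\Big).$$

By (4.2), $K_+(0,0)=i/(2\Lambda)=i\pi c$, and 2 follows. ∎

For a polynomial $p=\sum p_jx^j$ we write $|p|_r=\sum|p_j|r^j$. For fixed degree, this is comparable to the maximum and to the mean of $|p|$ on $[0,r]$, and also on $[-r,0]$. Let $\|H\|=\max_\pm\sup|H_\pm|$.

**Proposition 4.2.** *In Lemma 4.1, suppose that $u-b=\chi\omega$, where $\chi$ is measurable with values in $\{0,1\}$. There exist $\rho_1>0$ and $C_1$, independent of $\chi$, and numbers $p_j$ with $|p_j|\le C_1^{j+1}\|H\|$, such that for every $k$ the polynomial $p=\sum_{j\le k}p_jx^j$ satisfies*

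$$|\omega(x)-p(x)|\le C_1|x|^\gamma|p|_{|x|}+C_1^{k+2}\|H\|\,|x|^{k+1},\qquad|x|\le\rho_1. \tag{4.6}$$

*If $\chi$ is constant, then $\omega$ extends holomorphically to $|z|<\rho_1$, with $|\omega|\le2\|H\|$. If $\chi=1_{(0,\infty)}$ and $P(x)=\int_0^xp$, then $E=\omega-p-cP\log|x|$ satisfies*

$$|E(x)|+|xE'(x)|\le C(k)\,|x|\big(|p|_{|x|}+\|H\|\,|x|^k\big),\qquad0<|x|\le\rho_1. \tag{4.7}$$

*In these two cases, the extension and the $p_j$ inherit holomorphic dependence on parameters.*

*Proof.* Put $\mathcal T_\pm\phi(x)=\int_0^xK_\pm(x,t)\chi(t)\phi(t)\,dt$. We restrict to a smaller interval and rescale it to $[-1,1]$. Then the kernels and their Hölder constants are bounded by a small $\varepsilon$. For every integer $j\ge0$,

$$|\phi(t)|\le|t|^{j-1+\gamma}\quad\Longrightarrow\quad\|x^{-j}\mathcal T_\pm\phi\|_{C^\gamma}\le C\varepsilon,\quad(x^{-j}\mathcal T_\pm\phi)(0)=0, \tag{4.8}$$

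with $C$ independent of $j$. Indeed, the function is bounded by $\varepsilon|x|^\gamma/(j+\gamma)$. For $0<x'<x$, the changes of the upper limit and of the kernel each contribute at most $C\varepsilon(x-x')^\gamma$ to its increment. The change of the factor $x^{-j}$ contributes at most $(1-(x'/x)^j)\varepsilon x^\gamma/(j+\gamma)\le\varepsilon(x-x')^\gamma$.

Given a smooth cutoff $\psi$, put $F=x^{-j}(\mathcal T_--\mathcal T_+)\phi$ and

$$\mathcal C_j\phi(z)=\frac{z^j}{2\pi i}\int\psi(t)F(t)\Big(\frac1{t-z}-\frac1t\Big)dt .$$

By the Plemelj–Privalov theorem [13], this function has the jump $\psi(\mathcal T_--\mathcal T_+)\phi$ across the real axis. For $\phi$ as in (4.8), it satisfies $|\mathcal C_j\phi(z)|\le C\varepsilon|z|^{j+\gamma}$ up to the axis.

Call a pair $(\omega,H)$ a *solution* if $H$ is holomorphic in $D^\pm_{1/2}$ and its boundary values satisfy $\omega=H_\pm+\mathcal T_\pm\omega$. First take $\psi=1$ on $[-\frac12,\frac12]$, with support in $(-1,1)$. The equation

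$$e_j=x^j+\mathcal T_+e_j+(\mathcal C_je_j)_+$$

is a contraction in the norm $\sup|x^{-j}e_j|$. It yields a solution $(e_j,G_j)$, where $G_j=z^j+\mathcal C_je_j$. Both components are $z^j+O(|z|^{j+\gamma})$, uniformly in $j$.

Now let $(\omega,H)$ be a solution with $|\omega|,|H|\le A|z|^{j-1+\gamma}$. Take $\psi=1$ on $[-\frac14,\frac14]$, with support in $(-\frac12,\frac12)$. Then $H-\mathcal C_j\omega$ has no jump for $|z|<\frac14$, so it is holomorphic there and divisible by $z^j$. By the maximum principle the quotient is bounded by $CA$. Let $p_j$ be its value at $0$. Then $(\omega,H)-p_j(e_j,G_j)$ is a solution bounded by $CA|z|^{j+\gamma}$. Induction, starting from $A=2\|H\|$, gives

$$(\omega,H)=\sum_{j\le k}p_j(e_j,G_j)+O\big(C^{k+2}\|H\|\,|z|^{k+1}\big). \tag{4.9}$$

This proves (4.6). Each step preserves holomorphic dependence on parameters.

If $\chi$ is constant, the extension of $\omega$ is given by $H_\pm$ or by $V_\pm$. Let $\chi=1_{(0,\infty)}$, and return to the original scale. Apply (4.8), with $j+1$, to $e_j-x^j$. Apply the same splitting of increments to $x^j$ and the kernel $K_\pm\mp i\pi c$. This shows that the jump of $G_j$ is

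$$-\frac{2\pi ic}{j+1}\,x_+^{j+1}+x^{j+1}F_j,\qquad F_j\in C^\gamma .$$

The first term is the jump of $\frac c{j+1}z^{j+1}\log(-z)$. The second is the jump of $z^{j+1}$ times a bounded Cauchy integral. Hence $G_j=z^j+\frac c{j+1}z^{j+1}\log(-z)+O(|z|^{j+1})$.

Write $N(r)=|p|_r+\|H\|r^k$. Then (4.9) gives

$$H=p+cP\log(-z)+O(|z|N(|z|)).$$

In the left half disc, $H$ is a holomorphic extension of $\omega$. In the right half disc, the functions $V_\pm$ form such an extension. They equal $H+O(|z|N(|z|))=p+cP\log z+O(|z|N(|z|))$, by Lemma 4.1. Now (4.7) follows from Cauchy's estimate. ∎

## 5. A reference problem with prescribed active set

Here and in §6, $\{u_n\}$ is a sequence of stationary points that converges uniformly to $\bar u$. We write $w_n=w_{u_n}$ and $\bar w=w_{\bar u}$. We assume that no $w_n$ is identically $\alpha$ or $\beta$, which excludes at most two controls. We pass to subsequences without changing the notation.

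**5.1. Contact points.** There are two cases.

- *Case I: $\bar w$ is neither identically $\alpha$ nor identically $\beta$.* Put $t_n=1$, and $w_*^b=\bar w-b$ for $b=\alpha,\beta$.
- *Case II: $\bar w\equiv b\in\{\alpha,\beta\}$.* Only this bound matters. Put $t_n=\|w_n-b\|_\infty$. By (3.3), $\|w_n-b\|_{C^\gamma}\le Ct_n$. So a subsequence of $(w_n-b)/t_n$ converges uniformly to some $w_*^b\not\equiv0$.

The zeros of $w_*^b$ will be called *contact points*.

**Lemma 5.1.** *There are finitely many contact points. At each of them, $w_*^b(x_i+x)=ax^k(1+o(1))$ with $a\ne0$ and an integer $k\ge1$. There is $r_1>0$ such that, for large $n$ and every $x_0$ in a fixed neighborhood of $x_i$, some real polynomial $q$ of degree at most $k$ satisfies*

$$|w_n(x_0+x)-b-q(x)|\le C|x|^\gamma|q|_{|x|},\qquad|q|_{|x|}\ge t_n|x|^k/C,\qquad|x|\le r_1. \tag{5.1}$$

*For large $n$, the number of zeros of $w_n-b$ is bounded independently of $n$.*

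*Proof.* Near a contact point we have $u_n-b=\chi_n(w_n-b)$, where $\chi_n$ is the indicator of the inactive set. So Proposition 4.2 applies, with $g_0=0$, at all nearby base points.

We claim that $\|H\|\le Ct_n$. In Case II, apply Lemma 4.1 to the controls $b+\sigma(u_n-b)/t_n$ with small complex $\sigma$. The functions $H_\pm$ are bounded and holomorphic in $\sigma$. They vanish for $\sigma=0$, because their boundary values do. The Schwarz lemma gives the claim.

Divide (4.6) by $t_n$ and pass to the limit. This gives (4.6) for $w_*^b$. If all coefficients vanish, we let $k\to\infty$ and find that $w_*^b=0$ near the point. Otherwise the zero is isolated and has the stated form. Since $\Gamma$ is connected and $w_*^b\not\equiv0$, only the second alternative occurs.

For a small fixed $r_1$, for $x_0$ close to $x_i$ and for large $n$, we have $|w_n(x_0+r_1)-b|\ge\frac14|a|t_nr_1^k$. Then (4.6) gives $|p|_{r_1}\ge t_nr_1^k/C$, hence $|p|_r\ge t_nr^k/C$ for all $r\le r_1$. Thus the last term of (4.6) can be absorbed. Since $w_n$ is real, $|\operatorname{Im}p|_r\le Cr^\gamma|p|_r$. So $q=\operatorname{Re}p$ satisfies (5.1), after decreasing $r_1$.

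If all complex roots of $q$ have distance at least $|x|/2$ from $x$, factorization gives $|q(x)|\ge5^{-k}|q|_{|x|}$. By (5.1), a zero $x_0+x$ of $w_n-b$ with small $x\neq0$ therefore forces a root of $q$ with modulus in $(|x|/2,3|x|/2)$.

Suppose that $Z_0$ is a set of $2\cdot8^k$ zeros close to $x_i$. Choose $Z_0\supset\dots\supset Z_k$ with $\operatorname{diam}Z_{l+1}\le\frac18\operatorname{diam}Z_l$ and $\#Z_{l+1}\ge\frac18\#Z_l$. Take $x_0\in Z_k$. In each $Z_l$, take a point at distance at least $\frac12\operatorname{diam}Z_l>0$ from $x_0$. Consecutive distances differ by a factor of at least $4$, so $q$ has $k+1$ distinct roots. This is impossible. ∎

Away from the contact points, the position of $w_n$ relative to the bounds is locally constant for large $n$. Put $\chi=1$ where eventually $\alpha<w_n<\beta$, and $\chi=0$ elsewhere. Then $\chi$ jumps exactly at the contact points of odd order, which we call *junctions*. From now on, $b$ is a smooth function on $\Gamma$ that equals the relevant bound on $\{\chi=0\}$ and near each contact point. In Case II it is constant. Thus $\bar u=b+\chi(\bar w-b)$.

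Near a contact point we use the following *local convention*. The point is $x=0$. If $b=\beta$ there, we change the sign of $u-b$, of $w-b$ and of all their increments, so that $u_n-b=(w_n-b)_+$. At a junction, we orient $x$ so that $\chi=1_{(0,\infty)}$. The representation (4.3) keeps its form under both changes.

At a junction $x_i$, let $s_{n,i}$ minimize $x\mapsto\int_0^x(w_n-b)$ on a small fixed interval around $0$. Then $s_{n,i}\to0$, and for large $n$

$$w_n(s_{n,i})=b,\qquad\int_{s_{n,i}}^x(w_n-b)\,dx'\ge0\quad\text{for all small }|x|. \tag{5.2}$$

This choice will give the logarithmic terms their sign.

**5.2. The reference problem.** We first move the points $s_{n,i}$ to fixed positions. Let $\psi_i$ be a smooth cutoff on $\Gamma$, with values in $[0,1]$, equal to $1$ near the junction $x_i$ and with small support. Extend it to the strip by

$$\tilde\psi_i(x+ix_2)=\psi_i(x)+ix_2\psi_i'(x)-\tfrac12x_2^2\psi_i''(x),$$

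multiplied by a cutoff in $x_2$. For small $s=(s_i)$, the map $z\mapsto z+\sum\pm s_i\tilde\psi_i(z)$, with signs given by the local orientations, defines a diffeomorphism $\Phi_s$ of $\bar\Omega$. It is a translation near each junction and the identity near the other contact points. Its Jacobian $\varrho_s$ on $\Gamma$ equals $1$ near all contact points.

By Lemma 3.2, we can choose $\kappa>0$ and an orthogonal projection $\Pi_0$ onto a finite-dimensional space of trigonometric polynomials such that

$$J''(\bar u)v^2+\kappa\|\Pi_0v\|_2^2\ge\tfrac12\|v\|_2^2\qquad\forall v\in L^2(\Gamma). \tag{5.3}$$

For $\lambda=(s,\xi)$, with $\xi$ in the range of $\Pi_0$, and $u=U\circ\Phi_s^{-1}$, define

$$J_\lambda(U)=J(u)+\frac\kappa2\|\Pi_0u-\xi\|_2^2,\qquad W_\lambda(U)=\big(w_u-\kappa(\Pi_0u-\xi)\big)\circ\Phi_s .$$

Then $J_\lambda'(U)v=\int_\Gamma\varrho_s(U-W_\lambda(U))v$. Put

$$\bar\lambda=(0,\Pi_0\bar u),\qquad\lambda_n=(s_n,\Pi_0u_n),\qquad U_n=u_n\circ\Phi_{s_n}.$$

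The maps $J_\lambda(U)\in\mathbb C$ and $W_\lambda(U)\in C^\gamma(\Gamma)$ extend holomorphically to a complex neighborhood of $(\bar\lambda,\bar u)$, with $U\in L^\infty(\Gamma)$. On this neighborhood,

$$\|W_\lambda'(U)v\|_{H^{1/2}}\le C\|v\|_{H^{-1/2}}. \tag{5.4}$$

Let us verify this. The Laplacian is transformed into $\operatorname{div}(A_s\nabla\cdot)$. All transformed coefficients, including $y_d\circ\Phi_s$, are analytic in $s$. Since $\partial_{\bar z}\tilde\psi_i=O(x_2^2)$, we have $A_s-I=O(d_\Gamma^2)$ and $\nabla A_s=O(d_\Gamma)$. Interior estimates for harmonic functions then give

$$\|\operatorname{div}(A_s\nabla SU)\|_{L^p}\le C\|SU\|_{L^p}.$$

So the implicit function theorem applies to $(y-SU,\varphi)\in(W^{2,p}\cap H_0^1)^2$ for large $p$. The same inequality with $p=2$, applied to the linearized equations, gives (5.4).

Stationarity of $u_n$ implies

$$\partial_\lambda J_\lambda(U_n)\big|_{\lambda=\lambda_n}=0. \tag{5.5}$$

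Indeed, the penalty vanishes to second order. Moreover, the derivative of $U_n\circ\Phi_s^{-1}$ in $L^2(\Gamma)$ is a pointwise multiple of $u_n'$, and $(u_n-w_n)u_n'=0$ almost everywhere.

The *reference control* $U_\lambda$ is defined by

$$U_\lambda=b+\chi h_\lambda,\qquad h_\lambda=W_\lambda(U_\lambda)-b. \tag{5.6}$$

The linearization at $(\bar\lambda,\bar u)$ is $I-\chi W'_{\bar\lambda}(\bar u)$. It is a compact perturbation of the identity, both on $L^\infty$ and on $L^2$, and it is injective by (5.3). Hence $U_\lambda$, $h_\lambda$ and

$$R(\lambda)=J_\lambda(U_\lambda)$$

are holomorphic near $\bar\lambda$.

Put $t(\lambda)=1$ in Case I and $t(\lambda)=\|\xi-\Pi_0\bar u\|_2$ in Case II. Then $t(\lambda_n)\le Ct_n$. Let $a(\lambda)$ be the vector of the values of $h_\lambda$ at the junctions.

**Lemma 5.2.** *Near a contact point of even order, $h_\lambda(x)$ is holomorphic in $(\lambda,x)$ and bounded by $Ct(\lambda)$. Near a junction of order $k$,*

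$$h_\lambda=p_\lambda+cP_\lambda\log|x|+E_\lambda,\qquad P_\lambda(x)=\int_0^xp_\lambda,$$

*where $p_\lambda$ is a polynomial of degree at most $k$ with coefficients holomorphic in $\lambda$, and*

$$|E_\lambda(x)|\le C\big(|x|\,|p_\lambda|_{|x|}+t(\lambda)|x|^{k+1}+|a(\lambda)|\,|x|^\gamma\big). \tag{5.7}$$

*For real $\lambda$, the same bound holds for $|xE_\lambda'(x)|$.*

*Proof.* Near a contact point, the transformed state and adjoint state solve (4.1). In Case II, $\xi=\Pi_0\bar u$ implies $U_\lambda=b$ and $h_\lambda=0$. Thus the Schwarz lemma gives $\|H\|\le Ct(\lambda)$, and the first assertion follows from Proposition 4.2.

At a junction, $U_\lambda$ may be discontinuous. We therefore also solve

$$\hat U=b+\chi\hat h,\qquad\hat h=W_\lambda(\hat U)-b-\sum_i\big(W_\lambda(\hat U)-b\big)(x_i)\,\psi_i .$$

The operator $W'_{\bar\lambda}(\bar u)$ maps $L^2(\Gamma)$ into $C(\Gamma)$. If the supports of the $\psi_i$ are small enough, the linearization is therefore still injective, hence invertible. The solution $\hat U$ is holomorphic in $\lambda$ with values in $C^\gamma(\Gamma)$, since $\hat h$ vanishes at the junctions. Thus (4.7) applies to $\hat h$, with a polynomial $\hat p$, and again $\|H\|\le Ct(\lambda)$.

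The control $U_\lambda$ solves the equation for $\hat U$ up to a residual $O(|a(\lambda)|)$. Hence $g=h_\lambda-\hat h$ satisfies $\|g\|_{C^\gamma}\le C|a(\lambda)|$. For real $\lambda$ we apply Lemma 3.2 to $U_\lambda-\hat U=\chi g$. The Hilbert transform of this piecewise Hölder function has at most a logarithmic singularity, so $|g'(x)|\le C|a(\lambda)|\log(1/|x|)$. The assertions now hold with $p_\lambda=\hat p+h_\lambda(0)$. ∎

**5.3. The defect.** We omit the index $n$ in the following quantities:

$$t=t_n,\quad h=h_{\lambda_n},\quad\omega=w_n\circ\Phi_{s_n}-b,\quad\eta=\omega-h,\quad\mu=U_n-b-\chi\omega,\quad m=\int_\Gamma|\mu| .$$

The *defect* $\mu$ is supported in neighborhoods of the contact points that shrink as $n\to\infty$. In the local convention,

$$\mu=\omega_+-\chi\omega\ge0 .$$

Thus $\mu=|\omega|$ where the sign of $\omega$ differs from that prescribed by $\chi$, and $\mu=0$ elsewhere. Moreover, $|\mu|\le Ct$. If $m>0$, put $L=\log(t/m)$, so that $L\to\infty$. If $m=0$, put $L=1$. For bounded $\phi$,

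$$\|\phi\mu\|_{H^{-1/2}}\le C\|\phi\|_\infty m\sqrt L,\qquad\|\mathcal L\mu\|_\infty\le CmL. \tag{5.8}$$

For the first bound, split the Fourier series at the frequency $t/m$, and use $\|\mu\|_1=m$ and $\|\mu\|_2^2\le Ctm$. For the second, split the integral at the distance $m/t$.

**Lemma 5.3.** *For large $n$ we have $U_n-U_{\lambda_n}=\mu+\chi\eta$ and $\eta=\mathcal L\mu+\mathcal L(\chi\eta)+\eta_1$, where*

$$\|\eta\|_{H^{1/2}}+\|\eta_1\|_{H^{3/2}}+\|\eta-\mathcal L\mu\|_\infty\le Cm\sqrt L. \tag{5.9}$$

*Furthermore,*

$$\Big|\nabla R(\lambda_n)-\int_\Gamma\nabla_\lambda h_{\lambda_n}\,\mu\Big|\le Cm^2L. \tag{5.10}$$

*Proof.* The formula for $v=U_n-U_{\lambda_n}$ follows from the definitions. We have $\eta=\mathcal Mv$, where $\mathcal M=\int_0^1W'_{\lambda_n}(U_{\lambda_n}+\sigma v)\,d\sigma$. Thus $(I-\chi\mathcal M)\chi\eta=\chi\mathcal M\mu$. The operator $I-\chi\mathcal M$ converges to the linearization of (5.6), so it is uniformly invertible on $L^2$. By (5.4) and (5.8),

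$$\|v\|_{H^{-1/2}}+\|\eta\|_{H^{1/2}}\le Cm\sqrt L .$$

Conjugation with $\Phi_s$ changes the logarithmic kernel by a smooth function, apart from the factor $\varrho_s$. Lemma 3.2 therefore gives the decomposition of $\eta$, and (5.9), on a fixed neighborhood of the contact points where $\varrho_s=1$. The norms involving $\eta_1$ are understood on this neighborhood, which is the only place where we use them.

Keep $v$ fixed, and differentiate $\mathcal E(\lambda)=J_\lambda(U_\lambda+v)$ at $\lambda_n$. By (5.5),

$$\nabla\mathcal E=\int\varrho_s(U_n-b-\omega)\chi\nabla_\lambda h=\int\chi\mu\nabla_\lambda h .$$

On the other hand, Taylor's formula at $U_\lambda$ gives

$$\mathcal E(\lambda)=R(\lambda)-\int(1-\chi)h_\lambda\mu+\frac12\int v^2+\frac12\int(\varrho_s-1)\chi\eta^2-\int_0^1(1-\sigma)\int\varrho_s\,v\,W'_\lambda(U_\lambda+\sigma v)v\,dx\,d\sigma .$$

The last two terms are holomorphic in $\lambda$ and bounded by $Cm^2L$ on a fixed neighborhood of $\bar\lambda$. So their gradients at $\lambda_n$ obey the same bound, and (5.10) follows. ∎

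## 6. Proof of the finiteness theorem

The next result says that a convergent sequence of stationary points cannot carry additional small arcs.

**Theorem 6.1.** *In the setting of §5, $\mu=0$ for all sufficiently large $n$.*

*Proof.* We argue by contradiction and assume that $m>0$ along a subsequence. We use the local convention near each contact point.

*Step 1. The arcs.* By Lemma 5.1 and (5.2), the set $\{\mu\ne0\}$ is the union of a bounded number of open intervals $I_j=(\mathsf x_j,\mathsf x_j+\delta_j)$. None contains a junction. We have $\omega=0$ at their endpoints, and $\mu=\sigma_j\omega$ on $I_j$, with $\sigma_j=\pm1$. We may assume that their number, their signs and the contact point to which each belongs do not depend on $n$. Below, $k$ is the order of that point.

Put $m_j=\int_{I_j}\mu$. By (5.1), $\omega=q_j+e_j$ on $I_j$, where $q_j$ is a real polynomial of degree at most $k$, and

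$$|\omega|+|q_j|\le Cm_j/\delta_j,\qquad|e_j|\le C\delta_j^{\gamma-1}m_j,\qquad t\delta_j^{k+1}/C\le m_j\le Ct\delta_j. \tag{6.1}$$

Consequently,

$$m_j\log(1/\delta_j)\le CmL\ \text{ for all }j,\qquad\log(1/\delta_j)\ge L/C\ \text{ if }m_j\text{ is the largest mass}. \tag{6.2}$$

For two arcs at the same contact point, possibly equal, let $L_{jl}=-\log\operatorname{diam}(I_j\cup I_l)$. Sums over $j,l$ run over such pairs. For an arc at a junction, let

$$r_j=\sup_{I_j}|x|,\qquad\ell_j=\log(1/r_j),\qquad M_j=\max_{|x|\le r_j}|\omega|\ge tr_j^k/C .$$

The symbol $\sum'$ denotes a sum over these arcs. The size of the logarithmic terms will be

$$T=m^2L+{\sum}'\ell_jr_jM_jm_j .$$

By (5.8) and (5.9), $\|\eta\|_\infty\le CmL$. Since $\omega$ vanishes at the junctions, also $|a(\lambda_n)|\le CmL$. For an arc at a junction, Lemma 5.2 then gives

$$|p_{\lambda_n}|_{r_j}\le C(M_j+mL),\qquad|\omega-p_{\lambda_n}|\le o(M_j)+CmL\ \text{ on }[-r_j,r_j]. \tag{6.3}$$

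*Step 2. The analytic functions.* We write polynomials on $I_j$ in the variable $(x-\mathsf x_j)/\delta_j\in(0,1)$. Let $\zeta$ consist of $\lambda$, all $\mathsf x_j$, all $\delta_j$, and the coefficients of all $q_j$ in this variable. We regard these as independent variables. Their actual values form a sequence $\zeta_n\to(\bar\lambda,0,0,0)$.

For an arc at a junction, let $\pi_j=\operatorname{Re}p_\lambda$ and $P_j=\operatorname{Re}P_\lambda$, for real $\lambda$. For any other arc, let $\pi_j$ be the Taylor polynomial of degree $k$ of $h_\lambda$ at $\mathsf x_j$. The following functions of $\zeta$ are real analytic:

$$G=\sum_j\sigma_j\int_{I_j}\Big(\pi_jq_j-\frac12q_j^2\Big),\qquad\tilde m_j=\sigma_j\int_{I_j}q_j,\qquad B_j=\sigma_j\int_{I_j}P_jq_j .$$

We will apply Theorem 2.1 to $R_0=R-G$, to the functions $\frac c2\tilde m_j\tilde m_l$ with weights $L_{jl}$, and to the functions $cB_j$ with weights $\ell_j$.

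*Step 3. Verification of (2.2).* The first inequality is clear, since $|\tilde m_j|\le C\delta_j$ and $|B_j|\le Cr_j$. By (6.1), $\tilde m_j=(1+o(1))m_j>0$. Hence (6.2) gives

$$\sum_{j,l}L_{jl}\tilde m_j\tilde m_l\asymp m^2L. \tag{6.4}$$

At a junction, put $\mathcal W(x)=\int_0^x\omega$. It is nonnegative by (5.2). From (6.1) and (6.3) we get

$$\ell_jB_j=\ell_j\int_{I_j}\mathcal W\mu+o(T),\qquad\text{so that}\qquad-o(T)\le\ell_jB_j\le CT. \tag{6.5}$$

Next, $|\omega|=\omega\operatorname{sign}x+2\mu$. Thus $|\int_0^x|\omega||\le\mathcal W(x)+2m$. By (5.1), the left hand side is at least $r_jM_j/C$ when $r_j/2\le|x|\le r_j$. Since $\omega$ is close to a polynomial on $I_j$, a fixed fraction of the mass $m_j$ lies in this range. Integrating against $\mu$, and using (6.2) and (6.5), we obtain

$$\ell_jr_jM_jm_j\le C(\ell_jB_j+m^2L)+o(T).$$

Together with (6.4) and (6.5), this proves (2.2).

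Let $\mathcal F$ consist of the following functions:

- the coordinates of $\zeta-\bar\zeta$;
- the endpoints of the arcs, and the differences of endpoints at the same contact point;
- the real and imaginary parts of the coefficients of each $p_\lambda$;
- the coefficients of each $\pi_j-q_j$.

To contradict Theorem 2.1, it suffices to prove that every $\mathcal F$-variation, along any subsequence, satisfies

$$\dot R-\dot G+c\sum_{j,l}L_{jl}\tilde m_l\dot{\tilde m}_j+c\,{\sum}'\ell_j\dot B_j=o(T). \tag{6.6}$$

*Step 4. An identity.* Let $\theta$ be the velocity of the points of the arcs, that is, $\theta(x)=\dot{\mathsf x}_j+(x-\mathsf x_j)\dot\delta_j/\delta_j$ on $I_j$. By the choice of $\mathcal F$, it is uniformly Lipschitz on the union of the arcs at each contact point, and $\|\theta\|_\infty\to0$. At a junction, $|\theta(x)|\le C|x|$.

Let $D=\partial_\tau+\theta\partial_x$ be the derivative at fixed normalized variable. On $I_j$ we have

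$$|Dq_j|\le Cm_j/\delta_j,\qquad|D(\pi_j-q_j)|\le C\sup_{I_j}|\pi_j-q_j| .$$

Since $\dot\lambda\to0$, (5.10) gives $\dot R=\int\dot h\mu+o(T)$.

Write $h=\pi_j+\phi_j$ on $I_j$. Then $\pi_j-q_j=e_j-\phi_j-\eta$. We use $\dot h=Dh-\theta\omega'+\theta\eta'$ and integrate by parts, recalling that $\omega$ vanishes at the endpoints:

$$\int_{I_j}\dot h\mu=\sigma_j\int_{I_j}\Big(\omega Dh+\frac12\theta'\omega^2\Big)+\int_{I_j}\theta\eta'\mu .$$

The derivative of the $j$-th term of $G$ is

$$\sigma_j\int_{I_j}\Big(q_jD\pi_j+(\pi_j-q_j)Dq_j+\theta'\big(\pi_jq_j-\tfrac12q_j^2\big)\Big).$$

Subtracting, and writing $q_j^*=Dq_j+\theta'q_j$, we find that $\dot R-\dot G=S_1+S_2+S_3+S_4+o(T)$, where

$$S_1=\sum_j\sigma_j\int_{I_j}(\phi_jq_j^*+q_jD\phi_j),\qquad S_2=\sum_j\sigma_j\int_{I_j}\eta q_j^*,$$

$$S_3=\sum_j\sigma_j\int_{I_j}\Big(e_jD(\phi_j+\pi_j-q_j)+\frac12\theta'e_j^2\Big),\qquad S_4=\int\theta\eta'\mu .$$

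Notice that $|q_j^*|\le Cm_j/\delta_j$ and $\sigma_j\int_{I_j}q_j^*=\dot{\tilde m}_j$.

*Step 5. The terms $S_1$, $S_2$ and $S_3$.* At a contact point of even order, $\phi_j$ is a Taylor remainder. By (2.1) and Cauchy's estimate, $|\phi_j|+|D\phi_j|\le Ct\delta_j^{k+1}\le Cm$. Such arcs contribute $O(m^2)=o(T)$ to $S_1$.

At a junction, the right hand side of (5.7) increases at most by a constant factor along the complex curves $\zeta_n(\tau)$. Cauchy's estimate therefore bounds $\dot E_\lambda$ in the same way. Also $|\theta E_\lambda'|\le C|xE_\lambda'|$. By (6.3),

$$|E_\lambda|+|DE_\lambda|\le Cr_jM_j+o(mL)\quad\text{on }I_j .$$

Moreover, $|P_j|+|DP_j|\le C|x|(M_j+mL)$ and $|x|\log(r_j/|x|)\le r_j$. Hence

$$\phi_j=-c\ell_jP_j+O(r_jM_j)+o(mL),\qquad D\phi_j=-c\ell_jDP_j+O(r_jM_j)+o(mL).$$

Since $\dot B_j=\sigma_j\int_{I_j}(P_jq_j^*+q_jDP_j)$ and $\ell_j\to\infty$, we get

$$S_1=-c\,{\sum}'\ell_j\dot B_j+o(T).$$

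By (5.9), on $I_j$ we have $\eta(x)=c\sum_l\int_{I_l}\log|x-x'|\,\mu(x')\,dx'+O(m\sqrt L)$. The mean of $\big|\log|x-x'|+L_{jl}\big|$ over $I_j\times I_l$ is bounded by an absolute constant. Indeed, either the gap between the intervals or the longer interval occupies at least a third of the diameter. Using (6.1), we obtain

$$S_2=-c\sum_{j,l}L_{jl}\tilde m_l\dot{\tilde m}_j+o(T).$$

The preceding bounds also show that $m_j\sup_{I_j}(|\phi_j|+|D\phi_j|+|\eta|)\le CT$. Hence, by (6.1) and $\gamma>\frac12$,

$$|S_3|\le C\sum_j\big(\delta_j^\gamma T+\delta_j^{2\gamma-1}m_j^2\big)=o(T).$$

*Step 6. The term $S_4$.* We use the decomposition of $\eta$ in Lemma 5.3. At each contact point, symmetrization gives

$$\int\theta(\mathcal L\mu)'\mu=\frac c2\iint\frac{\theta(x)-\theta(x')}{x-x'}\mu(x)\mu(x')\,dx\,dx'+O(m^2)=O(m^2).$$

By (5.8) and (5.9),

$$\Big|\int\theta\eta_1'\mu\Big|\le C\|\eta_1\|_{H^{3/2}}\|\theta\mu\|_{H^{-1/2}}\le C\|\theta\|_\infty m^2L=o(T).$$

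Near a contact point of even order, $\chi$ is constant. So $\mathcal L(\chi\eta)$ is locally bounded in $H^{3/2}$ by $Cm\sqrt L$, and can be treated like $\eta_1$.

At a junction, let $r$ be the largest $r_j$ there. Take a cutoff $\psi$ with $\psi=1$ on $[-2r,2r]$, support in $[-3r,3r]$, and $|\psi'|\le C/r$. For $|x|\le r$,

$$x\,(\mathcal L(\chi\eta))'(x)=c\ \mathrm{p.v.}\!\int\frac{x'\psi(x')\chi(x')\eta(x')}{x-x'}\,dx'+O(\|\eta\|_1).$$

The function $x\psi\chi$ is bounded by $3r$ and is uniformly Lipschitz. By interpolation between $L^2$ and $H^1$, its norm as a multiplier on $H^{1/2}$ is $O(\sqrt r)$. Pairing with $(\theta/x)\mu$ and using (5.8), we see that this part of $S_4$ is at most $C(\sqrt r\,m^2L+m^2\sqrt L)$.

Thus $S_4=o(T)$. This proves (6.6) and gives the contradiction. ∎

*Proof of Theorem 3.1.* The set of stationary points is compact in $C(\Gamma)$. If there were no bound $N$, a convergent sequence would contradict the last assertion of Lemma 5.1.

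If there were infinitely many critical values, we could choose the sequence of §5 with pairwise different values $J(u_n)$. By Theorem 6.1, $\mu=0$ for large $n$. Lemma 5.3 then gives $U_n=U_{\lambda_n}$ and $\nabla R(\lambda_n)=0$. Hence $J(u_n)=R(\lambda_n)$. Since $R$ is analytic and $\lambda_n\to\bar\lambda$, the gradient inequality of Łojasiewicz [12] implies $R(\lambda_n)=R(\bar\lambda)$ for large $n$. This is a contradiction. ∎

## 7. Local uniqueness

As in [5], the hypothesis on the solution below concerns only an $L^\infty$-neighborhood, while the conclusions hold in $L^2$. We write $B_2(\bar u;r)$ for the closed ball in $L^2(\Gamma)$. Let $0<\varsigma\le1$ be such that $1/\varsigma$ is an $L^2$-Lipschitz constant of $u\mapsto u-w_u$ on $\mathcal K$. The projected gradient step is

$$\Psi(u)=\mathbb P\big(u-\varsigma(u-w_u)\big).$$

**Corollary 7.1.** *Under (D1) and (D2), there exists $\delta>0$ such that every strict local solution $\bar u$ of* (P) *in the sense of $L^\infty(\Gamma)$ has the following properties.*

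1. *It is a strict local solution in the sense of $L^2(\Gamma)$.*
2. *It is the only stationary point in $B_2(\bar u;\delta)$.*
3. *The iterates $\Psi^j(u)$ converge to $\bar u$ in $L^2(\Gamma)$ for all $u\in\mathcal K$ in some $L^2$-neighborhood of $\bar u$.*

*There are only finitely many strict local solutions. The set of global solutions has finitely many connected components.*

*Proof.* For 1 we use an argument of Brezis–Nirenberg type [3]. Let $u_r$ be any minimizer of $J$ on $\mathcal K\cap B_2(\bar u;r)$. With a multiplier $\varkappa\ge0$ for the ball,

$$u_r=\mathbb P\Big(\frac{w_{u_r}+\varkappa\bar u}{1+\varkappa}\Big),\qquad\bar u=\mathbb P\Big(\frac{w_{\bar u}+\varkappa\bar u}{1+\varkappa}\Big).$$

By (3.3), $\|u_r-\bar u\|_\infty\le Cr$. Hence $u_r=\bar u$ for small $r$, which proves 1.

The tracking term is weakly continuous. So weak convergence in $\mathcal K$, together with convergence of the cost to the cost of the limit, implies strong convergence. Therefore the sets

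$$\mathcal U_\varepsilon=\{u\in\mathcal K\cap B_2(\bar u;r):J(u)\le J(\bar u)+\varepsilon\}$$

shrink to $\bar u$ as $\varepsilon\to0$. Likewise, the sets $\{J\le\min J+\varepsilon\}$ shrink to the compact set of global solutions.

The map $\Psi$ is continuous, fixes the stationary points, and satisfies

$$J(\Psi u)\le J(u)-\tfrac1{2\varsigma}\|\Psi u-u\|_2^2,\qquad|u-\mathbb P(w_u)|\le|\Psi u-u|/\varsigma. \tag{7.1}$$

The functions $w_u$, $u\in\mathcal K$, form a precompact set. Thus every sequence with $\|\Psi u_j-u_j\|_2\to0$ has a subsequence converging to a stationary point.

By Theorem 3.1, there is $\varepsilon_0>0$ such that distinct critical values differ by more than $\varepsilon_0$. Let $J_0$ be a critical value and $0<\varepsilon<\varepsilon_0$. Then $\|\Psi u-u\|_2$ is bounded away from zero on $\{J_0+\varepsilon\le J\le J_0+\varepsilon_0\}$. By (7.1), some iterate of $\Psi$ maps $\{J\le J_0+\varepsilon_0\}$ into $\{J\le J_0+\varepsilon\}$.

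Choose $\delta$ such that $|J(u)-J(v)|\le\varepsilon_0$ whenever $u,v\in\mathcal K$ and $\|u-v\|_2\le\delta$. Two stationary points at distance at most $\delta$ then have the same cost $J_0$. Applying iterates of $\Psi$ to the segment between them, we obtain, for every $\varepsilon>0$, a path that joins them in $\{J\le J_0+\varepsilon\}$.

For small $\varepsilon$, such a path starting at $\bar u$ cannot leave $\mathcal U_\varepsilon$. This proves 2, and compactness gives the finiteness of the set of strict local solutions. The same paths show that two global solutions at distance at most $\delta$ cannot be separated by a partition of the solution set into two compact sets. So they lie in the same component, and there are finitely many components.

Finally, $\mathcal U_\varepsilon$ is a relative neighborhood of $\bar u$ in $\mathcal K$, and it is invariant under $\Psi$ for small $\varepsilon$. By (7.1), every subsequence of the iterates has a further subsequence that converges to a stationary point in $\mathcal U_\varepsilon$. By 2, this point is $\bar u$, which proves 3. ∎

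**Remark 7.2.** *The proof relies on two features of* (P)*. The control acts on a curve, and the leading kernel of the second derivative is logarithmic, with a coefficient of fixed sign. Whether the number of critical values is finite for analytic Neumann or distributed control problems, or in higher dimensions, remains open.*
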